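# Learnability of Bayes-Minimal Representations in Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution and a loss determine a Bayes quotient, the least information about the input that supports optimal prediction. This work determines when that information, and nothing more, can be learned from data. With finitely many labels, a distribution-free learner exists exactly when the Bayes risk of the loss is piecewise linear. Under log, Brier, or squared loss, every learner that always becomes sufficient retains unboundedly much non-required information on some fixed distribution. A second label on a growing number of inputs, however slow the growth, removes the obstruction. For countably convex models of a binary conditional probability, the quotient is learnable exactly when the model admits honest shrinking confidence balls. For closed convex models this means compactness. For Hölder classes, the minimax tradeoff between excess risk and non-required information is found up to constants, at every information budget and for both deterministic and stochastic encoders.

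## 1 Introduction

Much of representation learning aims to keep what a prediction task needs and to discard the rest. Sevetlidis (2026a) made this target precise. When the Bayes action is unique, the required information is the sigma-algebra generated by that action, called the Bayes quotient. A representation is Bayes-minimal when it generates the same sigma-algebra. That theory concerns a known distribution, and it leaves open both the finite-sample problem and the design of objectives that achieve sufficiency and approximate minimality together. Behind both lies one question: can any procedure converge to the Bayes quotient?

The Bayes action can be learned without assumptions (Stone, 1977), which suggests a positive answer. An example shows the difficulty. Suppose two input regions have label frequencies $0.70$ and $0.71$. If these are the conditional probabilities, log loss requires the representation to separate the regions. But each region might instead be a fine mixture of inputs with deterministic labels. The quotient is then the label, and region membership should be discarded. If the mixture is fine enough, a sample of a given size cannot tell the two cases apart. Deciding which distinctions to discard requires a bound on the predictor's own error.

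This paper turns that observation into necessary and sufficient conditions. A representation $Z$ is assessed by its *gap*, the excess risk of its best head, and by its *surplus* $I(Z;X\mid Q)$, where $Q$ is the Bayes quotient. Architecture, objective, and computation are unrestricted.

There are three main results.

1. **Losses.** Gap and surplus can be driven to zero on every distribution if and only if the Bayes risk is piecewise linear. With repeated labels, this is possible for every regular loss (Theorem 3.2).
2. **Models.** For countably convex models, learning the quotient is equivalent to constructing honest shrinking confidence balls. Otherwise the surplus cannot even be kept bounded (Theorem 3.4).
3. **Rates.** On Hölder classes, a surplus budget of $\delta$ nats costs excess risk of order $\rho^2/(e^{2\delta}-1)$ for stochastic encoders and $\rho^2/(e^\delta-1)^2$ for deterministic ones. Here $\rho$ is a confidence radius, which can far exceed the estimation error (Theorem 3.5).

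Section 2 discusses earlier work. Section 3 states the results, and Section 4 gives examples. Section 5 discusses limitations, and Section 6 concludes. Appendix A contains the proofs.

## 2 Related work

The population notions come from Sevetlidis (2026a). Sevetlidis (2026b) shows that a predictor does not determine whether its internal representation is minimal, and Sevetlidis (2026c) studies the transfer of minimal representations between losses. The present question is whether a learner that deliberately seeks minimality can attain it.

The information bottleneck (Tishby et al., 1999) and its descendants (Alemi et al., 2017; Achille and Soatto, 2018) pursue minimality through regularization. The surplus resembles the residual information $I(Z;X\mid Y)$ of Fischer (2020), with the quotient in place of the label. Shamir et al. (2010) give finite-sample bounds for the bottleneck on finite alphabets. The lower bounds below cover all such methods, including data-dependent choices of the regularization weight.

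Nonlinear sufficient dimension reduction targets the central sigma-field (Lee et al., 2013), which for finite labels is the log-loss quotient. Its estimation theory uses structural assumptions or measures accuracy by a prediction error (Tang and Li, 2024). Proposition 3.3 shows that this sigma-field has no distribution-free consistent estimator.

The closest negative results concern testing. Györfi et al. (2023) asked whether losslessness of a given feature map is universally testable. Sutherland (2026) answers negatively, and Boeken et al. (2026) give a related Baire-category obstruction. Those results concern a prescribed map and an unknown input law. Here the learner chooses the map, performs no test, and may know the input law. The diagonal constructions follow the tradition of Devroye (1982) and Antos et al. (1999). The use of random coefficients to make a law absolutely continuous is borrowed from Berman (1969) and Peres and Solomyak (1996).

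The positive results use established tools. Honest confidence balls were studied by Li (1989), Cai and Low (2006), and Robins and van der Vaart (2006), whose U-statistic is used below. Barber (2020) identifies limits of distribution-free inference for binary regression, and Johnson et al. (2024) overcome them with products of residuals from paired labels. Randomly shifted rounding is familiar from dithered quantization (Zamir and Feder, 1992) and replicable learning (Impagliazzo et al., 2022). The main new point is the converse: minimality cannot be obtained more cheaply than an error certificate.

## 3 Theory

### 3.1 Gap, surplus, and quotient consistency

Let $\mathcal X$ be standard Borel, let $\mathcal Y$ be finite, and let $\Delta$ be the probability simplex on $\mathcal Y$. A law $P$ has input marginal $\mu$ and conditional law $\eta:\mathcal X\to\Delta$. For binary labels, $\eta$ denotes $P(Y=1\mid X=\cdot)$. Norms and weak convergence of functions refer to $L^2(\mu)$. For a loss $\ell:\mathsf A\times\mathcal Y\to[0,\infty]$, put
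$$
L(a,p)=\sum_y p_y\ell(a,y),\qquad G(p)=\min_a L(a,p),\qquad \Gamma(p)=\arg\min_a L(a,p).
$$
Let $U$ be the set of $p$ for which $\Gamma(p)$ consists of a single action, denoted $T(p)$.

The loss is *regular* if $\mathsf A$ is a compact metric space, each $\ell(\cdot,y)$ is continuous into $[0,\infty]$, the Bayes risk $G$ is finite and continuous, and $U$ is dense in $\Delta$. All losses below are regular. A loss is *strictly proper* if $\mathsf A=U=\Delta$ and $T(p)=p$. A law is *admissible* if $\eta(X)\in U$ almost surely. Its Bayes quotient is then $Q=T(\eta(X))$.

An *encoder* is a Markov kernel $K$ from $\mathcal X$ to a standard Borel space. It produces $Z\sim K_X$, independently of $Y$ given $X$. It is *deterministic* if $Z=h(X)$ for a measurable map $h$.

**Definition 1 (Gap and surplus).** For an admissible law $P$,
$$
\operatorname{Gap}_P(K)=\inf_c\mathbb E\,\ell(c(Z),Y)-\mathbb E\,G(\eta(X)),
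\qquad
\operatorname{Sur}_P(K)=I(Z;X\mid Q).
$$

A deterministic encoder has zero gap exactly when $\sigma(Q)\subseteq\sigma(Z)$, and zero surplus exactly when $\sigma(Z)\subseteq\sigma(Q)$, modulo null sets. Thus both vanish exactly when it is Bayes-minimal.

A *learner* maps $n$ independent examples and an independent random seed to an encoder $K_n$, in a jointly measurable way. Gap and surplus are evaluated on a fresh input with $K_n$ held fixed.

**Definition 2 (Quotient consistency).** A learner is *sufficient* at $P$ if $\operatorname{Gap}_P(K_n)\to0$ in probability. It is *quotient-consistent* at $P$ if also $\operatorname{Sur}_P(K_n)\to0$ in probability. Its surplus *diverges* at $P$ if $\operatorname{Sur}_P(K_{n_k})\to\infty$ in probability along some sequence $n_k\to\infty$.

Estimators $(\hat\eta_n,\rho_n)$, with $\hat\eta_n:\mathcal X\to\Delta$, form a *certificate* at $P$ if $\rho_n\to0$ in probability and $\Pr(\|\hat\eta_n-\eta\|\le\rho_n)\to1$.

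**Lemma 3.1 (Certificates yield minimality).** Any estimators $(\hat\eta_n,\rho_n)$ can be converted into a learner with deterministic, finite-valued encoders that is quotient-consistent at every admissible law where they form a certificate.

### 3.2 Losses with learnable quotients

**Theorem 3.2 (Loss dichotomy).** Let $\ell$ be regular.

1. If $G$ is piecewise linear with finitely many pieces, some learner is quotient-consistent at every admissible law.
2. Otherwise, let $X$ be uniform on $[0,1]$. Every learner that is sufficient at all admissible laws with this marginal has divergent surplus at one of them.
3. Suppose $m_n$ of the $n$ inputs carry a second, conditionally independent label, where $m_n\to\infty$. Then, whatever $G$ is, some learner is quotient-consistent at every admissible law.

For strictly proper losses, the failure is generic and affects the whole input.

**Proposition 3.3 (Retention of the entire input).** Let $\ell$ be strictly proper and $X$ uniform on $[0,1]$. Suppose a learner is sufficient at every law with this marginal. For a residual set of $\eta$ in the weak topology, the labels are deterministic and there are sample sizes $n_k\ge k$ such that
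$$
\mathbb E\,\mathsf H_{K_{n_k}}(\text{first $k$ binary digits of }X\mid Z)<1/k .
$$

Here $\mathsf H_K$ denotes Shannon entropy under the encoder $K$. Along these sample sizes, $\mathbb E[X\mid Z]$ approaches $X$, although $Q$ takes at most $|\mathcal Y|$ values. In particular, no learner achieves $\mathbb E[g(X)\mid Z]\to\mathbb E[g(X)\mid Q]$ for all bounded $g$ and all laws. The obstruction therefore does not depend on measuring minimality by mutual information.

### 3.3 Models with learnable quotients

Fix any input law $\mu$, known to the learner, and let the labels be binary. A *model* is a nonempty set $\mathcal F$ of measurable functions $\eta:\mathcal X\to[0,1]$. It is *countably convex* if it is closed under countable convex combinations. Closed convex models are countably convex, as is the model of all continuous functions.

**Theorem 3.4 (Minimality is equivalent to certification).** Let $\ell$ be strictly proper and $\mathcal F$ countably convex. The following statements are equivalent.

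1. Some learner is quotient-consistent at every $\eta\in\mathcal F$.
2. Some learner is sufficient at every $\eta\in\mathcal F$ and has divergent surplus at none.
3. Honest shrinking confidence balls exist. That is, there are $(\hat\eta_n,\rho_n)$ such that $\rho_n\to0$ in probability at every $\eta\in\mathcal F$ and
$$
\inf_{\eta\in\mathcal F}\Pr\nolimits_\eta(\|\hat\eta_n-\eta\|\le\rho_n)\to1.
$$
4. Every sequence in $\mathcal F$ that converges weakly to a member of $\mathcal F$ converges in norm.

If $\mathcal F$ is closed, these statements are also equivalent to norm compactness of $\mathcal F$, and to the existence of an estimator with $\sup_{\eta\in\mathcal F}\mathbb E_\eta\|\hat\eta_n-\eta\|\to0$.

Statement 1 asks for neither a rate nor uniformity. For closed convex models it nevertheless forces a uniform rate of prediction.

### 3.4 The finite-sample frontier

Let $X$ be uniform on $[0,1]^d$ with $d\ge2$, and use binary Brier loss. Fix $L_0\ge1$. For $\gamma>0$, the Hölder ball $\Sigma_\gamma$ consists of the $[0,1]$-valued functions whose derivatives up to order $\lceil\gamma\rceil-1$ are bounded by $L_0$, with those of top order $(\gamma-\lceil\gamma\rceil+1)$-Hölder with constant $L_0$. Let $\Sigma_0$ consist of all measurable $[0,1]$-valued functions.

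Fix $0\le\alpha\le\beta$ with $\beta>0$. The learner receives $n$ examples, of which $m\in\{0,\dots,n\}$ carry a second label. It returns an encoder and a head, subject to
$$
\sup_{\eta\in\Sigma_\alpha\cup\Sigma_\beta}\mathbb E_\eta\operatorname{Sur}_\eta(K_n)\le\delta .
$$
Let $\mathcal E_{\rm sto}(\delta)$ be the minimax expected excess risk over $\Sigma_\beta$ among such learners. Define $\mathcal E_{\rm det}(\delta)$ in the same way for deterministic encoders. Taking $\alpha=\beta$ gives the ordinary minimax problem. Taking $\alpha<\beta$ requires the surplus guarantee to survive when the truth is rougher than hoped. Put
$$
r=n^{-2\beta/(2\beta+d)},\qquad s=\min\bigl\{n^{-4\alpha/(4\alpha+d)},\,(1+m)^{-1/2}\bigr\}.
$$

**Theorem 3.5 (Risk–surplus frontier).** For all $n\ge n_0$, all $0\le m\le n$, and all $\delta>0$,
$$
\mathcal E_{\rm sto}(\delta)\asymp r+\min\Bigl\{1,\frac{r+s}{e^{2\delta}-1}\Bigr\},
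\qquad
\mathcal E_{\rm det}(\delta)\asymp r+\min\Bigl\{1,\frac{r+s}{(e^{\delta}-1)^2}\Bigr\}.
$$
The constants and $n_0$ depend only on $\alpha,\beta,d,L_0$.

For $m=0$, the quantity $r+s$ is the squared radius of the adaptive confidence balls of Robins and van der Vaart (2006). The optimal learners fit a predictor, bound its error on held-out data, and then add noise or round at a scale set by that bound.

### 3.5 Standard supervised losses

For finitely many label values, Theorem 3.2 gives the following answers to the distribution-free question.

| Loss | Bayes quotient | Single labels | $m_n\to\infty$ second labels |
|---|---|---|---|
| Zero-one | Bayes class | Learnable | Learnable |
| Absolute or quantile | Conditional quantile | Learnable | Learnable |
| Squared | Conditional mean | Not learnable | Learnable |
| Brier | Conditional probabilities | Not learnable | Learnable |
| Log, or any regular strictly proper loss | Conditional law | Not learnable | Learnable |

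## 4 Examples

### 4.1 Learnable and unlearnable models

Let $X$ be uniform on $[0,1]$. Hölder balls and the class of nondecreasing functions are compact and convex, so their quotients are learnable. Now consider
$$
\eta(x)=\tfrac12+\tfrac12\sum_{j\ge1}a_j\cos(2\pi jx),\qquad a_j\ge0 .
$$
Under the constraint $\sum_ja_j=1$, weak convergence within the model implies $\ell^1$ convergence of the coefficients, by Scheffé's lemma. The quotient is learnable, although the model is not compact.

Under the constraint $\sum_ja_j\le1$, the functions $\frac12+\frac12\cos(2\pi jx)$ converge weakly, but not in norm, to the member $\frac12$. Every learner that is sufficient on this model then has divergent surplus somewhere in it. The same sequence shows that assuming continuity of $\eta$ is not enough.

### 4.2 The price of minimality

With known smoothness ($\alpha=\beta$) and $\delta\le1$, the optimal excess risk is of order $\min\{1,r/\delta\}$ for stochastic encoders and $\min\{1,r/\delta^2\}$ for deterministic ones. Noise in the encoder therefore gives a quadratic improvement in the dependence on $\delta$.

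Suppose next that $m=0$ and the excess risk on $\Sigma_\beta$ must be at most a large constant times the usual rate $r$. The smallest feasible surplus budget is
$$
\Bigl(\frac{\beta}{2\beta+d}-\frac{2\alpha}{4\alpha+d}\Bigr)_+\log n+O(1).
$$
It is bounded exactly when $\beta\le2\alpha$. Beyond that range, the worst-case surplus of every rate-optimal learner grows with the sample size.

## 5 Discussion and limitations

For probabilistic prediction, no regularizer can guarantee both sufficiency and minimality from singly labelled data without assumptions. Such a guarantee must come from a restricted model, a coarser loss, or richer data.

The results assume finite labels and almost surely unique Bayes actions. Divergence is proved along subsequences, at laws that depend on the learner. The surplus counts information available to unrestricted probes, and a restricted probe class may see less.

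Theorem 3.4 needs its hypotheses. The identity encoder is minimal on the nonconvex model of all injective functions. With three labels, it is also minimal on any convex model in which one coordinate of $\eta$ is a fixed injective function. Theorem 3.5 is proved for uniform inputs and $d\ge2$. Its analogues for unknown input laws and for more labels remain open.

## 6 Conclusion

Bayes sufficiency can always be learned, whereas Bayes minimality can be learned without assumptions only for losses with piecewise linear Bayes risk. In countably convex binary models, minimality under a strictly proper loss is attainable exactly when the learner can certify its own error. On Hölder classes, the radius of that certificate determines the optimal tradeoff between risk and non-required information.

## References

- Achille, A. and Soatto, S. (2018). Emergence of invariance and disentanglement in deep representations. *JMLR* 19.
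- Alemi, A., Fischer, I., Dillon, J., and Murphy, K. (2017). Deep variational information bottleneck. *ICLR*.
- Antos, A., Devroye, L., and Györfi, L. (1999). Lower bounds for Bayes error estimation. *IEEE TPAMI* 21.
- Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Statist.* 14.
- Berman, S. M. (1969). Local times and sample function properties of stationary Gaussian processes. *Trans. AMS* 137.
- Boeken, P., Skapinakis, E., Genin, K., and Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.
- Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* 34.
- Devroye, L. (1982). Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE TPAMI* 4.
- Fischer, I. (2020). The conditional entropy bottleneck. *Entropy* 22.
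- Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- Györfi, L., Linder, T., and Walk, H. (2023). Lossless transformations and excess risk bounds in statistical inference. *Entropy* 25.
- Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. (2022). Reproducibility in learning. *STOC*.
- Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Johnson, D. D., Tarlow, D., Duvenaud, D., and Maddison, C. J. (2024). Experts don't cheat: learning what you don't know by predicting pairs. *ICML*.
- Lee, K.-Y., Li, B., and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction: formulation and estimation. *Ann. Statist.* 41.
- Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.
- Peres, Y. and Solomyak, B. (1996). Absolute continuity of Bernoulli convolutions, a simple proof. *Math. Res. Lett.* 3.
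- Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.
- Sevetlidis, V. (2026a). Bayes-sufficient representations in supervised learning. arXiv:2606.04045.
- Sevetlidis, V. (2026b). A fiber criterion for representation identifiability in supervised learning. arXiv:2606.01092.
- Sevetlidis, V. (2026c). Loss-shift transfer via Bayes quotients. arXiv:2606.13178.
- Shamir, O., Sabato, S., and Tishby, N. (2010). Learning and generalization with the information bottleneck. *Theoret. Comput. Sci.* 411.
- Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.
- Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.
- Tang, Y. and Li, B. (2024). Belted and ensembled neural network for linear and nonlinear sufficient dimension reduction. arXiv:2412.08961.
- Tishby, N., Pereira, F., and Bialek, W. (1999). The information bottleneck method. *Allerton Conference*.
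- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Zamir, R. and Feder, M. (1992). On universal quantization by randomized uniform/lattice quantizers. *IEEE Trans. Inform. Theory* 38.

## Appendix A. Full proofs

### A.1 Setup and basic lemmas

Normalize the metric $d_{\mathsf A}$ to have diameter at most one. Since $L$ is jointly lower semicontinuous and $G$ is continuous, $\Gamma$ has a closed graph. Hence $\Gamma$ has a Borel selection, and $T$ is continuous on $U$. Write $S$ for the training sample together with the seed.

For a finite-valued function $V$ of $X$,
$$
\operatorname{Sur}_P(K)\ge I(Z;V\mid Q)\ge \mathsf H(V\mid Q)-\mathsf H_K(V\mid Z). \tag{1}
$$
The last term is at most the logarithm of the number of values of $V$. For fixed $K$, $V$, and $\mu$, it does not depend on $\eta$. Also, for any set $B$ of positive measure,
$$
\mathsf H(V\mid Q)\ge\mu(B)\,\mathsf H(V\mid Q,\ X\in B). \tag{2}
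$$

**Lemma A.1.** Let $V$ be a finite-valued random variable and $\Phi$ a continuous concave function of its law. Write $\Phi(V\mid W)=\mathbb E\,\Phi(\operatorname{law}(V\mid W))$. If $W_n\to W$ in probability in $\mathsf A$, then $\limsup_n\Phi(V\mid W_n)\le\Phi(V\mid W)$.

*Proof.* Take refining finite partitions $\pi_q$ of $\mathsf A$ whose mesh tends to zero and whose boundaries are null for the law of $W$. For fixed $q$, the probability that $\pi_q(W_n)\ne\pi_q(W)$ tends to zero. By Jensen's inequality and continuity,
$$
\Phi(V\mid W_n)\le\Phi(V\mid\pi_q(W_n))\to\Phi(V\mid\pi_q(W)).
$$
Let $q\to\infty$ and apply martingale convergence. ∎

**Lemma A.2.** If a learner is sufficient at an admissible $P$, then $\mathbb E\,\mathsf H_{K_n}(V\mid Z)\to0$ for every finite-valued function $V$ of $Q$.

*Proof.* Select $W_n\in\Gamma(\operatorname{law}(Y\mid Z,S))$ measurably. Then
$$
\mathbb E[L(W_n,\eta(X))-G(\eta(X))]=\mathbb E\operatorname{Gap}_P(K_n)\to0,
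$$
because the gap is bounded by $\max G$. For $p\in U$ and $\epsilon>0$, compactness and lower semicontinuity give
$$
\inf\{L(a,p)-G(p):d_{\mathsf A}(a,T(p))\ge\epsilon\}>0.
$$
Thus $W_n\to Q$ in probability. Finally, $\mathbb E\,\mathsf H_{K_n}(V\mid Z)\le\mathsf H(V\mid W_n)$, which tends to zero by Lemma A.1. ∎

**Lemma A.3.** Fix $\mu$ and $n$, with one label per input. For bounded measurable $\varphi$, the map $\eta\mapsto\mathbb E_\eta\varphi(S)$ is weakly continuous.

*Proof.* The weak topology is metrizable on bounded sets, so sequences suffice. Integrate out the seed and fix the labels $y_1,\dots,y_n$. If $\eta^{(j)}\to\eta$ weakly, the functions $\prod_i\eta^{(j)}_{y_i}(x_i)$ are bounded by one and converge when integrated against any product of bounded functions of the separate coordinates. Such products span a dense subspace of $L^1(\mu^n)$. ∎

One construction is used twice. Suppose $\eta$ equals the convex combination $\sum_i\lambda_iq_i$ on an interval. Cut the interval into many equal pieces, and assign the value $q_i$ to a fraction $\lambda_i$ of each piece. As the pieces shrink, the resulting functions converge weakly to $\eta$. Call this *chopping*.

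### A.2 Proof of Lemma 3.1

Compute $(\hat\eta,\rho)$ on the first half of the sample, and select $\hat a(x)\in\Gamma(\hat\eta(x))$. Define
$$
\omega(p,t)=\operatorname{diam}\bigcup_{|p'-p|\le t}\Gamma(p').
$$
The closed graph makes $\omega$ upper semicontinuous, with $\omega(p,t)\to0$ as $t\to0$ for $p\in U$. Let $\hat\omega$ be the average of $\omega(\hat\eta(X_i),\sqrt\rho)$ over the second half, and put $\tau=\hat\omega+\rho+n^{-1/4}$.

If $\|\hat\eta-\eta\|\le\rho$, then $\mu\{|\hat\eta-\eta|>\sqrt\rho\}\le\rho$. Chebyshev's inequality for $\hat\omega$ therefore gives, with probability tending to one,
$$
\int d_{\mathsf A}\bigl(\hat a,T(\eta)\bigr)\,d\mu\le\tau. \tag{3}
$$
Moreover $\tau\to0$ in probability, since $\omega(\hat\eta,\sqrt\rho)\le\omega(\eta,\sqrt\rho+|\hat\eta-\eta|)$.

Fix a dense sequence $(a_i)$ in $\mathsf A$. Put $q=\lceil\tau^{-1/4}\rceil$, draw independent uniform seeds $u_i\in[0,1)$, and define
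$$
\pi(a)=\bigl(\lfloor q\,d_{\mathsf A}(a,a_i)+u_i\rfloor\bigr)_{i\le q},\qquad Z=\pi(\hat a(X)).
$$
The map $\pi$ has at most $(q+1)^q$ values, and $\Pr_u(\pi(a)\ne\pi(a'))\le q^2d_{\mathsf A}(a,a')$. On the event (3), the probability over $u$ and $X$ that $Z\ne\pi(Q)$ is thus at most $q^2\tau$. For small $\tau$, Fano's inequality gives
$$
\mathbb E_u\mathsf H(Z\mid Q)\le\mathsf H(\operatorname{Bernoulli}(q^2\tau))+q^3\tau\log(q+1).
$$
The right side tends to zero with $\tau$, so the surplus tends to zero in probability.

For the gap, let $W_n=a_i$, where $i$ is the first index minimizing $Z_i$. Then
$$
d_{\mathsf A}(W_n,\hat a(X))\le\min_{j\le q}d_{\mathsf A}(a_j,\hat a(X))+2/q .
$$
By compactness and (3), $W_n\to Q$ in probability. Apply Lemma A.1 with $V=Y$ and $\Phi=G$. Since $G(Y\mid Q)=\mathbb E\,G(\eta(X))$, the expected gap tends to zero. ∎

### A.3 Proofs of Theorem 3.2 and Proposition 3.3

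First, $G$ is piecewise linear if and only if $T(U)$ is finite. If $T(U)$ is finite, continuity of $T$ and density of $U$ show that each of its actions is optimal at an interior point, and so has finite losses. The identity $G=\min_{a\in T(U)}L(a,\cdot)$ then extends from $U$ to $\Delta$. Conversely, an action that is optimal at an interior point of a linear piece is optimal on that whole piece. So $T$ takes finitely many values on a dense subset of $U$, and hence on $U$.

Second, there is an estimator with $\|\hat\eta_n-\eta\|\to0$ in probability for every law. Embed $\mathcal X$ measurably in $[0,1]$ and use a histogram with bin width $n^{-1/2}$ (Györfi et al., 2002, Theorem 4.2).

**Part 1.** Let $Z$ minimize $L(a,\hat\eta_n(X))$ over the finite set $T(U)$. Uniqueness of the Bayes action gives $\Pr(Z\ne Q)\to0$. The gap tends to zero because these actions have finite losses. The surplus tends to zero by Fano's inequality.

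**Part 3.** Hold out $m'=\lfloor m_n/2\rfloor$ doubly labelled inputs, and fit $\hat\eta$ on the rest. Identify labels with the vertices of $\Delta$. The held-out average $\hat W$ of
$$
\langle Y-\hat\eta(X),\,Y'-\hat\eta(X)\rangle
$$
has conditional mean $\|\hat\eta-\eta\|^2$ and variance at most $4/m'$. Hence $\rho^2=\hat W_++(m')^{-1/4}$ gives a certificate at every law. Apply Lemma 3.1, listing the doubly labelled inputs first.

**Part 2.** Since $T(U)$ is infinite, $T$ takes infinitely many values on interior points of $\Delta$. Start with a constant function $\eta_0$ with value in $U$. The construction produces $U$-valued step functions $\eta_k$, finite-valued variables $V_k$, and increasing sample sizes $n_k$. With $\varphi_j=\mathsf H_{K_{n_j}}(V_j\mid Z)$, they satisfy
$$
\mathbb E_{\eta_k}\varphi_j<1/j\qquad(j\le k). \tag{4}
$$

Changing a conditional law on a set of measure $\gamma$ changes $\mathbb E\varphi_j$ by at most $n_j\gamma\sup\varphi_j$. At stage $k$, choose an interval $B_k$ of length $0<\gamma_k\le2^{-k}$, disjoint from the earlier ones, so short that no change on $B_k$ can violate (4) for $j<k$.

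Choose $M$ with $\gamma_k\log(M/|\mathcal Y|)\ge k$. Choose points $p_1,\dots,p_M\in U$ in the interior of $\Delta$ whose actions differ from each other and from those used by $\eta_{k-1}$. Divide $B_k$ into $M$ equal intervals. Let $V_k$ be the index of the interval containing $X$, and zero outside $B_k$. Let $\eta'$ equal $p_i$ on the $i$th interval and $\eta_{k-1}$ elsewhere.

Under $\eta'$, the variable $V_k$ is a function of the quotient. Lemma A.2 gives $n_k>n_{k-1}$ with $\mathbb E_{\eta'}\varphi_k<1/k$. By density, there are $|\mathcal Y|$ points of $U$, near the vertices of $\Delta$, whose convex hull contains every $p_i$. Chop $\eta'$ on $B_k$ into these values. By Lemma A.3, a fine enough chopping $\eta_k$ satisfies (4).

The pointwise limit $\eta$ is $U$-valued and satisfies $\mathbb E_\eta\varphi_k\le1/k$ for all $k$. Its quotient takes at most $|\mathcal Y|$ values on $B_k$, so (2) gives $\mathsf H(V_k\mid Q)\ge k$. By (1), $\operatorname{Sur}_\eta(K_{n_k})\ge k-\varphi_k$, which tends to infinity in probability. ∎

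**Proof of Proposition 3.3.** The set of all $\eta$ is weakly compact and metrizable. Let $V_k$ be the first $k$ binary digits of $X$, and put
$$
O_k=\{\eta:\mathbb E_\eta\mathsf H_{K_n}(V_k\mid Z)<1/k\text{ for some }n\ge k\}.
$$
This set is open by Lemma A.3. By Lemma A.2, it contains every step function with pairwise distinct values on the dyadic intervals of some generation at least $k$. Hence it is dense.

The set $O_k'=\{\eta:\|\eta\|^2>1-1/k\}$, with $\eta$ viewed as $\Delta$-valued, is open by weak lower semicontinuity of the norm. It is dense by chopping into vertices. By Baire's theorem, $\bigcap_k(O_k\cap O_k')$ is a dense $G_\delta$. Its members are vertex-valued almost everywhere and have the stated property. ∎

### A.4 Proof of Theorem 3.4

Lemma 3.1 gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate.

**$4\Rightarrow3$.** Let $(\phi_j)$ be an orthonormal basis of $L^2(\mu)$, and put
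$$
D_n(f)=\sum_j2^{-j}\Bigl|\frac1n\sum_iY_i\phi_j(X_i)-\langle f,\phi_j\rangle\Bigr|.
$$
Then $\mathbb E_\eta D_n(\eta)\le n^{-1/2}$. Fix a countable norm-dense subset of $\mathcal F$, and let $C_n$ consist of its members with $D_n(f)<n^{-1/4}$. Let $\hat\eta_n$ be the first member of $C_n$ and $\rho_n$ the norm diameter of $C_n$. If $C_n$ is empty, take $\hat\eta_n=0$ and $\rho_n=1$.

With probability at least $1-n^{-1/4}$, one has $D_n(\eta)<n^{-1/4}$. Then $\eta$ lies in the norm closure of $C_n$, which gives coverage. On the same event, every $f\in C_n$ satisfies $\sum_j2^{-j}|\langle f-\eta,\phi_j\rangle|<2n^{-1/4}$. This sum metrizes weak convergence on $\mathcal F$, so statement 4 gives $\rho_n\to0$ in probability.

**$2\Rightarrow4$.** Suppose statement 4 fails, and fix a learner that is sufficient on $\mathcal F$. The plan is to build a random series in $\mathcal F$. At a suitable sample size, the learner retains order $k$ nats about the $k$th partial sum. The full sum carries only $O(\log k)$ of them.

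*Step 1: separating pairs.* Take $f_i,f\in\mathcal F$ such that $g_i=f_i-f$ tends to zero weakly but not in norm. After passing to a subsequence, $g_i^2$ converges weakly to a nonzero function $v\ge0$. Choose $b\in(0,1]$ such that $B=\{v\ge b^2\}$ has positive measure. Put $\nu=\mu(\cdot\mid B)$ and $\kappa=b^2/8$. Say that $i$ *separates* $(x,x')$ if $|g_i(x)-g_i(x')|>b$.

For every finite measure $\pi\ll\nu\otimes\nu$ with total mass $|\pi|$,
$$
\pi\{i\text{ separates}\}\ge\kappa|\pi|\quad\text{for all large }i. \tag{5}
$$
Indeed, $g_i(x)g_i(x')$ tends to zero against every integrable function, as in Lemma A.3. Therefore
$$
\int(g_i(x)-g_i(x'))^2d\pi\to\int(v(x)+v(x'))\,d\pi\ge2b^2|\pi|.
$$
The left side is at most $b^2|\pi|+4\pi\{i\text{ separates}\}$, which proves (5).

*Step 2: the random series.* Let $t=(t_j)$ be independent uniform variables on $[0,1]$. For deterministic indices $i_j$ chosen below, put
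$$
\eta_{t,k}=f+\sum_{j\le k}\frac{t_j}{2j^2}\,g_{i_j},\qquad \eta_t=\lim_k\eta_{t,k}.
$$
Since $\sum_j1/(2j^2)<1$, these functions are countable convex combinations of $f$ and the $f_i$. They therefore belong to $\mathcal F$. Define
$$
V_{t,k}(x)=\lfloor\eta_{t,k}(x)/w_k\rfloor,\qquad w_k=\frac{b(1-\kappa)^k}{4k^2}.
$$
Consider the following experiment. Draw $t$, draw $X\sim\nu$, and draw $X'$ from $\nu$ conditioned on $V_{t,k}(X')=V_{t,k}(X)$. Let $\pi_k$ be the law of $(X,X')$, and let $\pi_0=\nu\otimes\nu$. Each $\pi_k$ depends only on $i_1,\dots,i_k$. It is absolutely continuous with respect to $\nu\otimes\nu$, because $V_{t,k}$ is finite-valued.

Write $\varphi_{t,k}=\mathsf H_{K_{n_k}}(V_{t,k}(X)\mid Z)$, computed with $X\sim\mu$. The indices and increasing sample sizes $n_k$ are chosen so that
$$
\pi_k\{\text{none of }i_{k+1},\dots,i_j\text{ separates}\}\le(1-\kappa)^{j-k}\qquad(0\le k<j), \tag{6}
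$$
$$
\mathbb E_t\,\mathbb E_{\eta_{t,j}}\varphi_{t,k}<2^{-k}\qquad(1\le k\le j). \tag{7}
$$

At stage $j$, apply (5) to each $\pi_k$ with $k<j$, restricted to the pairs that none of $i_{k+1},\dots,i_{j-1}$ separates. This gives (6) for all large $i_j$. As $i_j\to\infty$, the function $\eta_{t,j}$ converges weakly to $\eta_{t,j-1}$ for every $t$. By Lemma A.3 and dominated convergence, (7) persists for $k<j$ when $i_j$ is large. Fix such an $i_j$.

Under $\eta_{t,j}$, the variable $V_{t,j}(X)$ is a function of the quotient. Lemma A.2 and dominated convergence give $n_j>n_{j-1}$ satisfying (7) for $k=j$. This completes the induction.

Letting $j\to\infty$ in (7) and summing over $k$ shows that
$$
\mathbb E_{\eta_t}\varphi_{t,k}\to0\quad\text{for almost every }t. \tag{8}
$$

*Step 3: the partial sum has large entropy.* If $i_j$ separates $(x,x')$, then for any real $R$ and any $w>0$,
$$
\Pr\nolimits_{t_j}\Bigl(\Bigl|R+\frac{t_j}{2j^2}\bigl(g_{i_j}(x)-g_{i_j}(x')\bigr)\Bigr|\le w\Bigr)\le\frac{4j^2w}{b}. \tag{9}
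$$
Let $A_k(t)$ be the probability that $V_{t,k}$ agrees on two independent draws from $\nu$. By (6) for $\pi_0$ and by (9) with $w=w_k$, one has $\mathbb E_tA_k\le2(1-\kappa)^k$. Markov's inequality and Borel–Cantelli give $A_k\le k^2(1-\kappa)^k$ eventually, almost surely. Thus, for almost every $t$ and all large $k$,
$$
\mathsf H_\nu(V_{t,k})\ge-\log A_k\ge\kappa k-2\log k. \tag{10}
$$

*Step 4: the full sum reveals little of it.* In the experiment defining $\pi_k$, the variables $t_j$ with $j>k$ are independent of $(X,X',t_1,\dots,t_k)$. Split according to the first $j>k$ for which $i_j$ separates. By (6) and (9),
$$
\Pr(|\eta_t(X)-\eta_t(X')|\le w)\le\sum_{j>k}(1-\kappa)^{j-k-1}\frac{4j^2w}{b}\le Ck^2w, \tag{11}
$$
where $C$ depends only on $b$.

Let $W_q=\lfloor2^q\eta_t\rfloor$, and let $c_q(t)$ be the probability, given $t$, that $W_q(X)=W_q(X')$ in this experiment. Given $t$ and $V_{t,k}$, the two inputs are independent and identically distributed. Jensen's inequality gives $\mathsf H_\nu(W_q\mid V_{t,k})\ge-\log c_q(t)$, while $\mathsf H_\nu(W_q)\le\log2^{q+1}$. Hence
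$$
I_\nu(V_{t,k};\eta_t)=\lim_qI_\nu(V_{t,k};W_q)\le\log J_k(t),\qquad J_k(t)=\liminf_q2^{q+1}c_q(t).
$$
Fatou's lemma and (11) give $\mathbb E_tJ_k\le2Ck^2$. So $J_k\le k^4$ eventually, almost surely.

*Step 5: conclusion.* Fix $t$ for which this bound, (8), and (10) hold. The quotient of $\eta_t\in\mathcal F$ is $\eta_t(X)$. By (1) and (2), for all large $k$,
$$
\operatorname{Sur}_{\eta_t}(K_{n_k})\ge\mu(B)(\kappa k-6\log k)-\varphi_{t,k}.
$$
The surplus diverges, so statement 2 fails.

**Closed models.** A closed convex model is weakly compact, so statement 4 is equivalent to norm compactness. In that case, the identity map from the weak metric to the norm is uniformly continuous, and the estimator constructed above is uniformly consistent. Conversely, a uniformly consistent estimator gives statement 3 with a deterministic radius, by Markov's inequality. ∎

### A.5 Upper bounds in Theorem 3.5

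From here on, constants depend only on $\alpha,\beta,d,L_0$. Differential entropy is denoted by $\mathsf h$, and $Q=\eta(X)$.

**An error bound.** Split the sample into halves, with at least $m/2$ doubly labelled inputs in the second half. Let $\mathcal V_h$ be the space of piecewise polynomials of degree less than $\lceil\beta\rceil$ on the dyadic cubes of side $h$. Its dimension is of order $h^{-d}$. By Taylor's theorem, it approximates $\Sigma_\gamma$ within $Ch^\gamma$ for $\gamma\in\{\alpha,\beta\}$. If $\Psi$ is the vector of an orthonormal basis of $\mathcal V_h$, then $\operatorname{Cov}(Y\Psi(X))\preceq I$.

On the first half, form the projection estimator $\hat\eta\in\mathcal V_{h_1}$, where $h_1$ is $n^{-1/(2\beta+d)}$ rounded down to a power of two. Its error $\epsilon=\|\hat\eta-\eta\|$ satisfies $\mathbb E\epsilon^2\le C(h_1^{2\beta}+h_1^{-d}/n)\le Cr$ on $\Sigma_\beta$.

The second half yields a statistic $\hat W$ such that, on $\Sigma_\alpha\cup\Sigma_\beta$ and conditionally on the first half,
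$$
\epsilon^2-Cs\le\mathbb E\hat W\le\epsilon^2,\qquad\operatorname{Var}\hat W\le C(s^2+s\epsilon^2). \tag{12}
$$
There are two cases.

- Suppose $s=n^{-4\alpha/(4\alpha+d)}$. Let $h_2\le h_1$ be $n^{-2/(4\alpha+d)}$ rounded down in the same way. Let $\hat b$ be the coefficient vector of $\hat\eta$ in a basis $\Psi$ of $\mathcal V_{h_2}$. Take $\hat W$ to be the average of $\langle Y_i\Psi(X_i)-\hat b,\,Y_j\Psi(X_j)-\hat b\rangle$ over $i\ne j$. Its mean is $\epsilon^2-\operatorname{dist}(\eta,\mathcal V_{h_2})^2$, and the squared distance is at most $Ch_2^{2\alpha}\le Cs$. Hoeffding's decomposition bounds its variance by $C(\epsilon^2/n+h_2^{-d}/n^2)\le C(s\epsilon^2+s^2)$.
- Otherwise $s=(1+m)^{-1/2}$ and $m\ge1$. Clip $\hat\eta$ to $[0,1]$, which can only reduce $\epsilon$. Take $\hat W$ to be the average of $(Y-\hat\eta(X))(Y'-\hat\eta(X))$ over the doubly labelled inputs of the second half. Its mean is $\epsilon^2$ and its variance is at most $2/m$.

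If $\epsilon^2\le4Cs$, then $\epsilon^2/(\hat W_++s)\le4C$. Otherwise, (12) and Chebyshev's inequality give $\Pr(\hat W<\epsilon^2/2)\le C's/\epsilon^2$, so this ratio has conditional expectation at most $2+C'$. Also $\mathbb E\hat W_+\le C''(\epsilon^2+s)$. For a suitable constant $C_1$, the statistic $\hat v=C_1(\hat W_++s)$ therefore satisfies
$$
\mathbb E[\epsilon^2/\hat v]\le1\ \text{ on }\Sigma_\alpha\cup\Sigma_\beta,\qquad\mathbb E\hat v\le C(r+s)\ \text{ on }\Sigma_\beta. \tag{13}
$$

**Stochastic encoder.** Put $Z=\hat\eta(X)+\sigma N$, where $N$ is standard normal and $\sigma^2=\hat v/(e^{2\delta}-1)$. Given the sample,
$$
\operatorname{Sur}=\mathsf h(Z\mid Q)-\mathsf h(\sigma N)\le\mathsf h(Z-Q)-\mathsf h(\sigma N)\le\tfrac12\log(1+\epsilon^2/\sigma^2).
$$
By Jensen's inequality and (13), the expected surplus is at most $\delta$. The head that clips $Z$ to $[0,1]$ has excess risk at most $\min\{1,\epsilon^2+\sigma^2\}$. Taking expectations proves the bound.

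**Deterministic encoder.** Put $Z=\lfloor\hat\eta(X)/\sigma+u\rfloor$, where $u$ is a uniform seed on $[0,1)$ and $\sigma=7\sqrt{\hat v}/(e^\delta-1)$. For a bounded variable $A$ and an independent uniform variable $\tilde u$, the density of $A+\tilde u$ at $y$ is $\Pr(y-1\le A<y)$. This gives the dither identity
$$
\int_0^1\mathsf H(\lfloor A+u\rfloor)\,du=\mathsf h(A+\tilde u).
$$
Apply it conditionally on $Q$. With $\xi=(\hat\eta(X)-Q)/\sigma$,
$$
\mathbb E_u\operatorname{Sur}=\mathsf h(\xi+\tilde u\mid Q)\le\mathsf h(\xi+\tilde u).
$$
Put $\lambda=\epsilon/\sigma$, which may be assumed positive. Bound this entropy by the cross-entropy against the density $e^{-\operatorname{dist}(y,[0,1])/\lambda}/(1+2\lambda)$. Since $\mathbb E_{\tilde u}\operatorname{dist}(\xi+\tilde u,[0,1])\le\min\{|\xi|,\xi^2/2\}$,
$$
\mathsf h(\xi+\tilde u)\le\log(1+2\lambda)+\min\{1,\lambda/2\}\le\log(1+7\lambda).
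$$
Jensen's inequality and (13) again bound the expected surplus by $\delta$. The head that clips $\sigma(Z-u)$ has excess risk at most $\min\{1,2\epsilon^2+2\sigma^2\}$. ∎

### A.6 Lower bounds in Theorem 3.5

**Step 1: perturbation families.** Let $\eta_0(x)=\frac14+\frac12x_1$, which belongs to $\Sigma_\beta$. Take disjoint cubes of side $h$, where $1/h$ is a multiple of four. Let $\psi_j$ be copies of a fixed bump $\psi:[0,1]^d\to[0,1]$, rescaled to these cubes. The extension of $\psi$ by zero is required to be $C^{\lceil\beta\rceil}$. For independent uniform signs $\theta_j$, put
$$
\eta_\theta=\eta_0+a\sum_j\theta_j\psi_j .
$$
Two scalings are used, with a small constant $c_0$. They are the usual scalings for estimation and testing (Tsybakov, 2009; Ingster and Suslina, 2003).

- **(E)** $h\asymp n^{-1/(2\beta+d)}$ and $a=c_0\sqrt r$. Then $\eta_\theta\in\Sigma_\beta$.
- **(T)** $h\asymp n^{-2/(4\alpha+d)}$ and $a=c_0\sqrt s$. Then $\eta_\theta\in\Sigma_\alpha$.

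In both cases, $a\le1/16$ and $nh^da^2\le Cc_0^2$. Let $P_0$ be the law of $S$ under $\eta_0$, and let $\bar P$ be its law under the mixture over $\theta$. The surplus constraint gives $\bar{\mathbb E}\operatorname{Sur}_{\eta_\theta}(K_n)\le\delta$, where $\bar{\mathbb E}$ averages over $\theta$ and $S$.

Under (T), for small $c_0$,
$$
\mathbb E_0(d\bar P/dP_0)^2\le2. \tag{14}
$$
To see this, put $b_j=a^2\int\psi_j^2/(\eta_0(1-\eta_0))\le Ca^2h^d$. For two sign vectors $\theta,\theta'$, the product of the likelihood ratios of a singly labelled input has $P_0$-mean $1+\sum_j\theta_j\theta_j'b_j$. For a doubly labelled input, the mean is at most $1+2\sum_j\theta_j\theta_j'b_j+Ca^4$. The left side of (14) is therefore at most
$$
e^{Cma^4}\prod_j\cosh(2nb_j)\le\exp(Cma^4+Cn^2a^4h^d)\le e^{Cc_0^4}.
$$

**Step 2: a bound for every budget.** Use (T), tile the whole cube, and take $\psi(u)=\prod_i\sin^{\lceil\beta\rceil+1}(\pi u_i)$. Fix $\theta$, and put $W=\eta_0(X)$ and $Q=\eta_\theta(X)$.

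Condition on the cube containing $X$, on all local coordinates except $u_2$, and on whether $u_2<1/2$. These data determine $W$ and make $Q$ a strictly monotone function of $u_2$. The change-of-variables formula gives
$$
\mathsf h(Q\mid W)\ge\log(a/2)+\int\log|\partial_2\psi|\ge\log a-C.
$$
Since $\mathsf h(Q)\le0$, it follows that $I(Q;W)\le C-\log a$.

For any encoder $K$, let $g(K)=\operatorname{Gap}_{\eta_0}(K)=\mathbb E\operatorname{Var}(W\mid Z)$. The Gaussian entropy bound gives $I(Z;W)\ge-\log2-\frac12\log(2\pi e\,g(K))$. Thus, for every $\theta$ and every $K$,
$$
\operatorname{Sur}_{\eta_\theta}(K)\ge I(Z;W\mid Q)\ge I(Z;W)-I(Q;W)\ge\log\frac a{\sqrt{g(K)}}-C.
$$
Average under the mixture. Jensen's inequality, Cauchy–Schwarz, and (14) give
$$
\bar{\mathbb E}\log\sqrt{g(K_n)}\le\log\bar{\mathbb E}\sqrt{g(K_n)}\le\tfrac12\log\bigl(2\mathbb E_0\,g(K_n)\bigr).
$$
Consequently,
$$
\mathbb E_0\operatorname{Gap}_{\eta_0}(K_n)\ge c\,s\,e^{-2\delta}. \tag{15}
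$$

**Step 3: many signs remain uncertain.** The remaining steps use either scaling, with a different arrangement of cubes. Leave the reference region $R=\{x_2\le1/2\}$ unperturbed. Tile the slab $\{1/2<x_2\le3/4\}$ by cubes of side $h$. Tile $\{x_2>3/4\}$ in the same way after shifting by $h/2$ in the first coordinate, omitting incomplete cubes. Take $\psi$ smooth, compactly supported in the open cube, and equal to one on the *plateau* $[1/4,3/4]^d$.

A *row* is the set of cubes in one slab with the same $x_1$-range. There are at most $2/h$ rows, each containing $N=h^{1-d}/4\ge1/(4h)$ cubes. Because of the shift, the $x_1$-ranges of the plateaus cover $[1/4,3/4]$.

Given $S$, the signs are independent. Let $\Lambda_j$ be the posterior log odds of $\theta_j$. Call cube $j$ *undecided* if $|\Lambda_j|\le1$. Each sign then has posterior probability at least $1/4$.

Given $\theta$ and the inputs, the $\Lambda_j$ are independent. If cube $j$ contains $n_j$ inputs, then $\Lambda_j$ is a sum of at most $2n_j$ independent terms, each of size $O(a)$ and mean $O(a^2)$. So there is an absolute constant $c_1>0$ such that a cube with $n_ja^2\le c_1$ is undecided with probability at least $1/2$.

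For small $c_0$, the number of inputs in a row has mean at most $c_1N/(12a^2)$. By Chernoff's bound, it exceeds $c_1N/(2a^2)$ with probability at most $2^{-c_1N/2}$. Otherwise, at least $N/2$ cubes of the row satisfy $n_ja^2\le c_1$. Hoeffding's inequality then gives at least $N/8$ undecided cubes, except with probability $e^{-N/16}$. For $n\ge n_0$, a union bound shows that the event
$$
\mathcal A=\{\text{every row has at least }N/8\text{ undecided cubes}\}
$$
has $\bar P(\mathcal A)\ge3/4$.

Let $J=[3/8,5/8]$. Let $B$ be the set of plateau points $x$ of undecided cubes with $\eta_0(x)\in J$. On $\mathcal A$, the image under $\eta_0$ of Lebesgue measure on $B$ has density at least $2^{-d-4}$ throughout $J$.

At each $x\in B$, the posterior variance of $\eta_\theta(x)$ is at least $3a^2/4$. Under (E), every learned predictor therefore has average excess risk at least $ca^2$. Hence
$$
\mathcal E_{\rm det}(\delta)\ge\mathcal E_{\rm sto}(\delta)\ge cr. \tag{16}
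$$

**Step 4: small surplus forces nearby levels to be encoded alike.** For stochastic encoders, let $p=2$ and let $\mathsf d(\lambda,\lambda')=(\int(\sqrt{d\lambda}-\sqrt{d\lambda'})^2)^{1/2}$ be the Hellinger distance. For deterministic encoders, let $p=1$ and $\mathsf d=\mathrm{TV}$. In both cases, $\mathsf d^p$ is jointly convex and $\mathrm{TV}\le\mathsf d$. Also $\mathsf d(K_x,\lambda)^p\le\mathrm{KL}(K_x\|\lambda)$ for every law $\lambda$. When $K_x$ is a point mass at $z$, this is the inequality $1-\lambda\{z\}\le-\log\lambda\{z\}$.

Fix $K$ and $\theta$, and let $\bar K_t$ be the law of $Z$ given $\eta_\theta(X)=t$. Then
$$
\int\mathsf d(K_x,\bar K_{\eta_\theta(x)})^p\,dx\le\operatorname{Sur}_{\eta_\theta}(K).
$$
Let $M_t$ be the average of $K_x$ over the slice $\{x\in R:\eta_0(x)=t\}$. This law does not depend on $\theta$. The image under $\eta_0$ of Lebesgue measure on $R$ has density one on $[1/4,3/4]$, so convexity gives
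$$
\int_{1/4}^{3/4}\mathsf d(M_t,\bar K_t)^p\,dt\le\operatorname{Sur}_{\eta_\theta}(K).
$$
On $B$, one has $\eta_\theta=\eta_0\pm a$. The image under $\eta_\theta$ of Lebesgue measure on $B$ is thus supported in $[1/4,3/4]$ and has density at most four. The triangle inequality yields
$$
\int_B\mathsf d(K_x,M_{\eta_\theta(x)})^p\,dx\le10\operatorname{Sur}_{\eta_\theta}(K).
$$

Now take $K=K_n$ and average over the posterior of $\theta$. The objects $B$, $K_n$, and $M_t$ depend only on $S$, and on $B$ each sign has posterior probability at least $1/4$. Apply the triangle inequality through $K_x$, and then the density bound from Step 3. On $\mathcal A$, this gives
$$
\int_J\mathsf d(M_{t-a},M_{t+a})^p\,dt\le C\,\bar{\mathbb E}[\operatorname{Sur}_{\eta_\theta}(K_n)\mid S].
$$
By Markov's inequality, the conditional expectation is at most $4\delta$ with probability at least $3/4$. Hence there is an event $\mathcal A'$, determined by $S$ and with $\bar P(\mathcal A')\ge1/2$, on which
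$$
\int_J\mathrm{TV}(M_{t-a},M_{t+a})\,dt\le\zeta,\qquad\zeta=C\delta^{1/p}. \tag{17}
$$

**Step 5: chaining.** Choose $\delta_0>0$ so that $\zeta\le1/16$ whenever $\delta\le\delta_0$, and suppose $\delta\le\delta_0$. Put
$$
k=\Bigl\lfloor\frac1{16\max\{\zeta,a\}}\Bigr\rfloor\ge1,\qquad w=2ka\le\tfrac18 .
$$
Then $w\ge\frac1{16}\min\{1,a/\zeta\}$. Summing (17) over $k$ consecutive shifts gives
$$
\int_{3/8}^{1/2}\mathrm{TV}(M_t,M_{t+w})\,dt\le k\zeta\le\tfrac1{16}.
$$
For any head, let $F(t)$ be its mean squared distance from $t$ when $Z\sim M_t$. Since $(y-t)^2+(y-t-w)^2\ge w^2/2$ for every $y$,
$$
F(t)+F(t+w)\ge\tfrac12w^2\bigl(1-\mathrm{TV}(M_t,M_{t+w})\bigr).
$$
Integrating over $[3/8,1/2]$ gives $\int_JF\ge w^2/64$. This error is incurred on $R$, where every $\eta_\theta$ equals $\eta_0$. So on $\mathcal A'$, the gap is at least $c\min\{1,a^2\delta^{-2/p}\}$ under $\eta_0$ and under every $\eta_\theta$.

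Under (E), average this bound over the functions $\eta_\theta\in\Sigma_\beta$. Under (T), use it at $\eta_0\in\Sigma_\beta$, noting that (14) and Cauchy–Schwarz give $P_0(\mathcal A')\ge1/8$. Together, the two scalings bound the minimax risk below by
$$
c\min\{1,(r+s)\delta^{-2/p}\}\qquad(\delta\le\delta_0). \tag{18}
$$

**Conclusion.** For $\delta\le\delta_0$, one has $e^{2\delta}-1\asymp\delta$ and $(e^\delta-1)^2\asymp\delta^2$, so (16) and (18) give the stated lower bounds. For $\delta>\delta_0$, both denominators are of order $e^{2\delta}$, so (15) and (16) give them. ∎
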